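# On the Complexity of Local Rank Tests with Wilcoxon Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations without ties and the multiscale test of monotonicity of Dümbgen (2002) with Wilcoxon scores and linear weights. This test examines Spearman's rank correlation on all intervals, and the known algorithm takes $O(n^2)$ steps. We show that for every data set the test statistic can be computed up to an additive error $\epsilon\in[n^{-3/2},1]$ in $O(n\epsilon^{-2/3}\log^6 n)$ steps. If the critical value is drawn uniformly from an interval of length $\epsilon$, the minimal significant intervals can be computed exactly in the same expected number of steps. Under the orthogonal vectors hypothesis, the exponent $2/3$ is optimal in both results. Under the same hypothesis, the exact test at a fixed positive rational critical value cannot be carried out in $O(n^{2-\eta})$ steps in the worst case, for any $\eta>0$.

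**Keywords and phrases.** local rank statistic, mixed difference, multiscale testing, orthogonal vectors, smoothed complexity

## 1 Introduction

Let $Y_1,\dots,Y_n$ be pairwise different observations, listed in increasing order of a covariate. To find regions with a significant monotone trend, Dümbgen (2002) applies a linear rank test to every interval of indices. With Wilcoxon scores and linear weights, the test for an interval $[j,k]$ of length $d=k-j+1$ is based on

$$S(j,k):=\sum_{j\le a<b\le k}(b-a)\,\operatorname{sign}(Y_b-Y_a).$$

Let

$$w_d:=\frac{6}{d(d+1)(d-1)^{1/2}},\qquad c_d:=\bigl(2\log(n/d)\bigr)^{1/2},\qquad Z^\pm(j,k):=\pm w_dS(j,k)-c_d .$$

Here $w_dS(j,k)$ is $(d-1)^{1/2}$ times Spearman's rank correlation on $[j,k]$. Given a maximal length $m\in[2,n]$, let $\Delta$ be the set of all $(j,k)$ with $1\le j<k\le n$ and $d\le m$. The multiscale statistic is

$$T:=\max_{(j,k)\in\Delta}\max\{Z^+(j,k),Z^-(j,k)\}.$$

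For a critical value $\kappa$, let $\mathbf D^\pm(\kappa)$ consist of the intervals which are minimal, under inclusion, among those with $(j,k)\in\Delta$ and $Z^\pm(j,k)>\kappa$.

These families have the following property (Dümbgen 2002, Theorem 1.1). Let the $Y_i$ be independent with continuous distributions, and let $\kappa$ be at least the $(1-\alpha)$-quantile $\kappa(\alpha)$ of $T$ for independent uniform data. Then, with probability at least $1-\alpha$, there is no interval in $\mathbf D^+(\kappa)$ on which the distributions decrease stochastically, and none in $\mathbf D^-(\kappa)$ on which they increase.

Section 4 of that paper computes $T$ and $\mathbf D^\pm(\kappa)$ in $O(mn)$ steps, and regards a high cost as unavoidable because of the number of intervals. However, the output has size $O(n)$ only. Moreover, the maximum of the standardized partial sums $d^{-1/2}|Y_j+\dots+Y_k|$ over all intervals can be found in nearly linear time; see Bernholt, Eisenbrand and Hofmeister (2009). So we ask whether local rank tests really need quadratic time. The first part of the answer is as follows.

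**Theorem 1.1** *There is a deterministic algorithm which, for arbitrary data without ties, any $m$ and any $\epsilon\in[n^{-3/2},1]$, computes a number $\hat T$ with $|\hat T-T|\le\epsilon$ in $O(n\epsilon^{-2/3}\log^6n)$ steps.*

The exponent can be explained as follows. Extending an interval to the left and extending it to the right interact through a single term of $S$. Hence the mixed differences of $w_dS$ have order $d^{-3/2}$, whatever the data. It turns out that about $\epsilon d^{3/2}$ intervals of length $d$ can then be treated for the price of one. This is a gain as soon as $d>\epsilon^{-2/3}$.

The usual way to speed up a multiscale test is to use a sparse system of intervals, as in Arias-Castro, Donoho and Huo (2005) or Rufibach and Walther (2010). This defines a different test with similar asymptotic power. Here we keep the test and require guarantees for every data set. Ranks then cause an extra difficulty, because even a few intervals may be costly to evaluate. Duraj, Kleiner, Polak and Vassilevska Williams (2020) show that counting inversions in $n$ given intervals is equivalent, up to logarithmic factors, to counting the triangles through each edge of a graph with $n$ edges. Conditional lower bounds for scanning weighted points with rectangles are due to Backurs, Dikkala and Tzamos (2016). We are not aware of an earlier subquadratic algorithm or lower bound for $T$.

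Section 2 treats the exact computation of $\mathbf D^\pm(\kappa)$, and Section 3 gives matching conditional lower bounds. Section 4 collects auxiliary results, and Section 5 contains the proofs. Our results concern orders of growth for the statistic above. We have not optimized the logarithmic factors, and we do not treat other score functions.

**Remark on counting steps.** A step is a comparison of two observations, or an elementary operation on a random access machine with words of $O(\log n)$ bits. The numbers $w_d$, $c_d$ and $\kappa$ are used with $O(\log n)$ binary digits. The rounding errors are then far below all tolerances that occur, and we ignore them. The only exception is the exact decision whether $Z^\pm(j,k)>\kappa$. For this we regard the critical values of the integers $\pm S(j,k)$, namely

$$(1.1)\qquad \lfloor(\kappa+c_d)/w_d\rfloor,\quad 2\le d\le m,$$

as given along with $\kappa$.

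## 2 Minimal intervals

The approximation in Theorem 1.1 already yields the exact outcome of the global test. Run the algorithm with $\epsilon=1,1/2,1/4,\dots$ until $|\hat T-\kappa|>\epsilon$, and switch to the quadratic algorithm if $\epsilon$ falls below $n^{-3/2}$. This decides whether $T>\kappa$ in

$$O\bigl(n\,(1+|T-\kappa|^{-2/3})\log^6n\bigr)$$

steps. For independent uniform data and $m=\lfloor un\rfloor$ with fixed $0<u\le1$, the statistic $T$ converges in distribution (Dümbgen 2002, Theorem 2.1). In that case the cost is $O_p(n\log^6n)$ for every $\kappa$ which is not an atom of the limit.

The families $\mathbf D^\pm(\kappa)$ are harder to obtain. They may have up to $n-1$ members, and their endpoints can react to very small changes of $\kappa$. Nevertheless, for any given data set only few critical values are expensive.

**Theorem 2.1** *There is a deterministic algorithm which, for arbitrary data without ties, any $m$, any $\kappa$ and any $\epsilon\in[n^{-3/2},1]$, returns $\mathbf D^+(\kappa)$ and $\mathbf D^-(\kappa)$ exactly. If $\kappa$ is uniformly distributed on an interval of length $\epsilon$, then its expected number of steps is $O(n\epsilon^{-2/3}\log^6n)$, uniformly in the data, in $m$ and in the location of that interval.*

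**Remark 1.** The expectation refers to $\kappa$ alone, and no model for the data is involved. This is a form of smoothed analysis in the sense of Spielman and Teng (2004), in which only one number is perturbed.

**Remark 2.** Drawing $\kappa$ from $[\kappa(\alpha),\kappa(\alpha)+\epsilon]$ preserves the confidence level $1-\alpha$ for every $n$. With $\epsilon=1/\log n$, say, the change in the critical value tends to zero and the expected cost is nearly linear. In a Monte Carlo approximation of $\kappa(\alpha)$ one may replace each simulated value of $T$ with the upper bound $\hat T+\epsilon$ from Theorem 1.1.

## 3 Lower bounds

In the orthogonal vectors problem one is given two lists of $\nu$ vectors in $\{0,1\}^D$, where $D:=\lceil\log^2\nu\rceil$. The task is to decide whether some vector in the first list is orthogonal to some vector in the second. In this section algorithms may be randomized, with error probability at most $1/3$. We use a standard hypothesis:

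**(OV)** For no $\eta>0$ can the orthogonal vectors problem be solved in $O(\nu^{2-\eta})$ steps.

It follows from the strong exponential time hypothesis for randomized algorithms, by the reduction of Williams (2005) and the sparsification lemma of Impagliazzo, Paturi and Zane (2001).

**Theorem 3.1** *Assume (OV). Fix a rational number $\kappa>0$ and numbers $\xi\in\,]0,1[$ and $\eta>0$, and let $m=m(n)\ge n^\xi$. Then no algorithm distinguishes in $O(n^{1+\xi-\eta})$ steps between permutations $(Y_1,\dots,Y_n)$ of $\{1,\dots,n\}$ with*

$$T\ge\kappa+n^{-3\xi/2}$$

*and permutations with*

$$T\le\kappa-n^{-3\xi/2}.$$

Let $\epsilon=n^{-\gamma}$ and $m=\lceil n^\mu\rceil$ with $0<\gamma\le3/2$ and $0<\mu\le1$. Under (OV), Theorems 1.1 and 3.1 and the $O(mn)$ algorithm show that the optimal exponent of $n$ for approximating $T$ within $\epsilon$ is

$$1+\min\{\mu,\,2\gamma/3\}.$$

For the exact test at a fixed critical value the optimal exponent is $1+\mu$. In this sense Dümbgen's algorithm cannot be improved in the worst case. Note that $\kappa$ may be of the size used in practice.

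The exponent $2/3$ in Theorem 2.1 is optimal as well. Draw $\kappa'$ uniformly from the interval of length $n^{-3\xi/2}$ centered at $\kappa$. Then $\mathbf D^+(\kappa')\cup\mathbf D^-(\kappa')$ is nonempty in the first case of Theorem 3.1 and empty in the second. With probability $1-o(1)$, calculations with $O(\log n)$ digits determine the integers (1.1) for $\kappa'$. By Markov's inequality, an expected cost of $O(n^{1+\xi-\eta})$ would contradict Theorem 3.1.

## 4 Auxiliary results

Let $L:=\log_2n$. A dyadic interval is a set of integers $]is,(i+1)s]$, where $s$ is a power of two and $i\ge0$ is an integer. A dyadic square with side $s$ is a product of two dyadic intervals of length $s$. We consider matrices $Z$ on such a square for which

$$(4.1)\qquad |Z(j,k)-Z(j',k)-Z(j,k')+Z(j',k')|\le\lambda\,|j-j'|\,|k-k'|\quad\text{for all } j,j',k,k'.$$

The first three propositions are used for the algorithms.

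**Proposition 4.1** *The set $\Delta$ can be partitioned into dyadic squares whose sides add up to $O(nL)$. On a square of this partition with side $s$, both $Z^+$ and $Z^-$ satisfy (4.1) with $\lambda=C_1s^{-3/2}$, where $C_1$ is a universal constant. The partition, and the value of $S$ at one point of each square, can be computed in $O(nL^3)$ steps.*

**Proposition 4.2** *Consider a square of this partition with side $s$, and a power of two $h\le s$. After $O(sL^2+(s/h)^2L^3)$ further steps of preparation, any value $S(j,k)$ on the square can be computed in $O(L^2)$ steps up to an error $O(dh^2L^2)$.*

**Proposition 4.3** *Let $Z$ satisfy (4.1) on a dyadic square with side $s$, and suppose that its entries can be queried with error at most $\delta$. Let $h\le s$ be a power of two. Then $O(s+(s/h)^2\log(2h))$ queries and further steps suffice to find the maxima of $Z$ on all dyadic subsquares with side $h$, each up to an error*

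$$\delta+2(\lambda h^2+2\delta)\log_2h .$$

Propositions 4.2 and 4.3 use dyadic rectangles of all shapes and classify them by area. This is the idea behind sparse grids; see Bungartz and Griebel (2004). The elimination of rows in Proposition 4.3 is in the spirit of matrix searching as in Aggarwal et al. (1987), with (4.1) in place of total monotonicity.

The remaining propositions are needed for Theorem 3.1. Let $n$ be even, and call $\{2i-1,2i\}$ the $i$-th *cell*. In a *colouring*, each cell is either blank or has a colour and a side, left or right. Each colour $c$ has a sign $\sigma(c)=\pm1$, and all its left cells precede all its right cells. For an interval of indices let

$$X:=4\sum\sigma(c)\,(i'-i).$$

The sum runs over all colours $c$, and over all left cells $i$ and right cells $i'$ of colour $c$ which lie entirely in the interval.

**Proposition 4.4** *For any colouring one can compute in $O(n\log n)$ steps a permutation $(Y_1,\dots,Y_n)$ such that on every interval of length $d\ge2$,*

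$$X-d^2\le S\le X+d^2/4+d .$$

*If the interval is a union of cells, then $S=X+d^2/4$.*

A related passage from equal pairs to inversions is used by Duraj et al. (2020). The last proposition replaces real sequences with bounded integer sequences. Its proof rounds double partial sums, as in sigma-delta quantization of second order; cf. Daubechies and DeVore (2003).

**Proposition 4.5** *Let $K,M$ be positive integers with $M^2\le2^K$, and let $\ell(z):=20M-1+z$. For any $u,v:\{1,\dots,M\}\to[-1,1]$ there are explicit sequences $\tilde u_r,\tilde v_r$, $1\le r\le 2K+1$, with values in $\{-3,\dots,3\}$, such that uniformly in $0\le P,Q\le M$,*

$$\sum_{p\le P}\sum_{q\le Q}\ell(p+q)\Bigl(u(p)v(q)-\sum_r\tilde u_r(p)\tilde v_r(q)\Bigr)=O(KM).$$

## 5 Proofs

Both algorithms start with a merge sort, at a cost of $O(nL)$ steps. For every dyadic interval $A\subset\{1,\dots,n\}$ we keep the sorted list of the $Y_a$, $a\in A$, and the partial sums of the indices $a$ in this order. One binary search then gives the number and the sum of all $a\in A$ with $Y_a<y$.

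Every interval is a disjoint union of $O(L)$ dyadic ones. So if $S(j,k)$ is known, it can be updated in $O(L^2)$ steps when $j$ or $k$ changes by one. We call such an update a *move*. On intervals with fewer than two points, $S$ is zero.

**Proof of Proposition 4.1.** Call a dyadic square with side $s$ admissible if it is contained in $\Delta$, and either $s=1$ or $s\le d\le n-s$ at all its points. The maximal admissible squares partition $\Delta$. They are found by repeatedly subdividing the dyadic squares which meet $\Delta$ and are not admissible.

Any square of the latter kind, with side $s$, contains a point of $\Delta$ with $d\le3s$, or $d>m-2s$, or $k>n-3s$. Thus it lies within distance $O(s)$ of one of the lines $d=1$, $d=m$ and $k=n$. Hence there are $O(n/s)$ such squares, and the sides in the partition add up to $O(nL)$. The values of $S$ on the three lines cost $O(n)$ moves. From there, each square of the partition with side $s$ is reached in $O(s)$ moves.

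It suffices to verify (4.1) for neighbouring rows and columns. Let $S_{00}$ belong to an interval of length $d$. Let $S_{10}$, $S_{01}$ and $S_{11}$ belong to its extensions by one point on the left, on the right and on both sides. The mixed difference of $w_dS$ equals

$$w_{d+2}(S_{11}-S_{10}-S_{01}+S_{00})+(w_{d+2}-w_{d+1})(S_{10}+S_{01}-2S_{00})+(w_{d+2}-2w_{d+1}+w_d)S_{00}.$$

The three factors involving $S$ are $O(d)$, $O(d^2)$ and $O(d^3)$. Their coefficients are $O(d^{-5/2})$, $O(d^{-7/2})$ and $O(d^{-9/2})$. So the sum is $O(d^{-3/2})=O(s^{-3/2})$.

Finally, $c(x):=(2\log(n/x))^{1/2}$ satisfies $c''=x^{-2}(c^{-1}-c^{-3})$ and $c^2\ge(n-x)/n$. For $s\le x\le n-s$ this gives

$$|c''(x)|\le2\Bigl(\frac{n}{x(n-x)}\Bigr)^{3/2}\le2(2/s)^{3/2}.\qquad\square$$

**Proof of Proposition 4.2.** Let the square be $I\times J$, and put $j_o:=\max I+1$ and $k_o:=\min J-1$. For $A\subset I$ and $B\subset J$ let

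$$V(A,B):=\sum_{a\in A}\sum_{b\in B}(b-a)\operatorname{sign}(Y_b-Y_a).$$

Since $I$ lies to the left of $J$,

$$S(j,k)=S(j,k_o)+S(j_o,k)-S(j_o,k_o)+V\bigl([j,j_o[\,,\,]k_o,k]\bigr).$$

The first three terms are tabulated with $O(s)$ moves. The last one is a sum of $O(L^2)$ terms $V(A,B)$ with dyadic intervals $A,B\subset[j,k]$. We approximate each of them with error at most $2dh^2$.

If $|A||B|<h^2$, we use the value zero. Otherwise we cut the sorted list of $A$ into consecutive groups of $g:=\lceil h^2/|B|\rceil$ elements, the last one possibly smaller. We replace each $Y_a$ with the smallest value in its group. A given $Y_b$ lies within the range of at most one group. Hence at most $(g-1)|B|<h^2$ signs change, which gives the required accuracy.

After this replacement, the contribution of a group follows from its size, its index sum and one binary search in the list of $B$. There are at most $2|A||B|/h^2$ groups. The dyadic rectangles $A\times B$ of one shape have total area $s^2$, and there are $O(L^2)$ shapes. So all approximations with $|A||B|\ge h^2$ can be tabulated in $O((s/h)^2L^3)$ steps. $\square$

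**Proof of Proposition 4.3.** We proceed in rounds $t=0,1,\dots,\log_2h$. Round $t$ treats all dyadic rectangles $A\times B$ in the square with

$$|A|=2^t,\qquad|B|=\min\{s,h^2/2^t\}.$$

Their number is $\max\{s/2^t,(s/h)^2\}$. For each of them we select a row $j(A,B)\in A$ such that

$$(5.1)\qquad Z(j(A,B),k)\ge\max_{j\in A}Z(j,k)-t(\lambda h^2+2\delta)\quad\text{for all }k\in B.$$

For $t=0$ there is only one choice. For $t>0$ let $A',A''$ be the halves of $A$, and let $B^+$ be the set of columns from round $t-1$ which contains $B$. Query the rows $j(A',B^+)$ and $j(A'',B^+)$ in the column $\min B$, and select the one with the larger result. By (4.1) and $|A||B|\le h^2$, the selected row falls short of the other by at most $\lambda h^2+2\delta$ in every column of $B$. This proves (5.1) by induction.

In the last round the rectangles are the subsquares with side $h$. Repeat the procedure with rows and columns interchanged. Then each subsquare has a selected row $\hat\jmath$ and a selected column $\hat k$. Let $(j,k)$ maximize $Z$ on the subsquare, and put $e:=(\lambda h^2+2\delta)\log_2h$. Then

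$$Z(j,k)\ge Z(\hat\jmath,\hat k)\ge Z(j,\hat k)-e\ge Z(j,k)-2e.$$

One more query, at $(\hat\jmath,\hat k)$, gives the result. $\square$

**Proof of Theorem 1.1.** Fix $Z\in\{Z^+,Z^-\}$ and a square of the partition with side $s$. On this square $dw_d=O(s^{-3/2})$. By Propositions 4.1–4.3, the maxima of $Z$ on all dyadic subsquares with side $h$ can be found

$$(5.2)\qquad\text{up to an error }\ \delta_h:=C_2s^{-3/2}h^2L^3\quad\text{in }\ O\bigl((s+(s/h)^2)L^3\bigr)\text{ steps},$$

where $C_2\ge C_1$ is universal.

Take the largest power of two $h\le s$ with $\delta_h\le\epsilon$. If there is none, then $s^2<C_2s^{1/2}L^3/\epsilon$, and we evaluate the whole square with $O(s^2)$ moves. In either case the cost is

$$O\Bigl(\bigl(s+\min\{s^2,\,s^{1/2}L^3/\epsilon\}\bigr)L^3\Bigr)=O(s\epsilon^{-2/3}L^5),$$

because $\min\{x,y\}\le x^{1/3}y^{2/3}$. The sides of all squares add up to $O(nL)$, and the theorem follows. $\square$

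**Proof of Theorem 2.1.** Fix $Z\in\{Z^+,Z^-\}$, and call a point of $\Delta$ significant if $Z>\kappa$ there. It suffices to produce a list of significant points which includes all minimal ones. The minimal members of that list are then extracted by sorting.

We treat each square of the partition separately and show that the expected cost is $O(s\epsilon^{-2/3}L^5)$ if its side is $s$. If $s<\epsilon^{-2/3}$, we evaluate the whole square. Otherwise let $h$ be the largest power of two not exceeding $s^{1/2}\epsilon^{1/3}$.

*First stage.* Apply (5.2), at a cost of $O(s\epsilon^{-2/3}L^3)$ steps. Label the subsquares with side $h$ by $(p,q)\in\{1,\dots,s/h\}^2$, where $p$ increases as $j$ decreases and $q$ increases with $k$. If $p'<p$ and $q'<q$, then every interval belonging to $(p',q')$ is a proper subset of every interval belonging to $(p,q)$.

Let $F(p,q)$ be the largest approximate maximum among the subsquares $(p',q')$ with $p'\le p$ and $q'\le q$. Put $F(p,q):=-\infty$ if $pq=0$. We keep the subsquares with

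$$F(p,q)>\kappa-\delta_h\quad\text{and}\quad F(p-1,q-1)\le\kappa+\delta_h .$$

A subsquare violating the first condition contains no significant point. One violating the second contains no minimal significant point.

On each diagonal $p-q=\text{const}$, at most one kept subsquare has $F(p,q)>\kappa+\delta_h$. All other kept subsquares satisfy $|F(p,q)-\kappa|\le\delta_h$. Since $F$ does not depend on $\kappa$, the expected number of kept subsquares is at most

$$(5.3)\qquad 2s/h+(s/h)^2\,4\delta_h/\epsilon=O\bigl(s/h+s^{1/2}L^3/\epsilon\bigr).$$

Next we need one exact value of $S$ in every kept subsquare. The set $\mathcal U:=\{F>\kappa-\delta_h\}$ is closed under increasing $p$ or $q$. Its rim consists of all $(p,q)\in\mathcal U$ with $(p-1,q-1)\notin\mathcal U$. The rim is a connected staircase, and all its members are kept. From any kept subsquare, the steps $(p,q)\mapsto(p-1,q-1)$ lead to the rim through kept subsquares. Thus the kept subsquares form a connected set, if diagonal neighbours count as adjacent. We reach this set with $O(s)$ moves and traverse a spanning tree with $O(h)$ moves per subsquare.

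*Second stage.* We now halve the side repeatedly. Divide each kept subsquare into four parts with side $h'$. With $O(h')$ moves we obtain $Z$ on the first row $j_o$ and the first column $k_o$ of each part. By (4.1), the number

$$\hat\mu:=\max_jZ(j,k_o)+\max_kZ(j_o,k)-Z(j_o,k_o)$$

differs from the maximum of $Z$ on that part by at most $\delta_{h'}$. Discard the parts with $\hat\mu\le\kappa-\delta_{h'}$. Sort the others along the diagonals, and on each diagonal discard all parts after the first one with $\hat\mu>\kappa+\delta_{h'}$. Again no minimal significant point is lost.

Apart from one exception per diagonal, the true maximum of $Z$ on a kept part is within $2\delta_{h'}$ of $\kappa$. These maxima do not depend on $\kappa$. Hence (5.3) remains valid with $h'$ in place of $h$. When the side equals one, we test the remaining points exactly and list the significant ones.

Including all sorting, each kept subsquare with side $h'$ costs $O(h'L^2)$ steps. Summing over the powers of two $h'\le h$ gives the expected cost

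$$\sum_{h'}O\bigl(sL^2+h's^{1/2}L^5/\epsilon\bigr)=O(s\epsilon^{-2/3}L^5).\qquad\square$$

**Proof of Proposition 4.4.** We rank the cells in two ways, $\rho$ and $\rho'$. Both rankings sort first by colour, with the blank cells in front, then by side, and then by index. For a positive colour, $\rho$ puts the left cells before the right ones and $\rho'$ puts them after. For a negative colour it is the other way round. Thus, for $i<i'$,

$$e(i,i'):=\operatorname{sign}(\rho_{i'}-\rho_i)-\operatorname{sign}(\rho'_{i'}-\rho'_i)$$

equals $2\sigma(c)$ if $i$ and $i'$ are a left and a right cell of the same colour $c$, and zero otherwise. Put $Y_{2i-1}:=-\rho'_i$ and $Y_{2i}:=\rho_i$. Replacing these numbers with their ranks does not change $S$.

The pair of indices within a cell contributes $1$ to $S$. The four pairs formed by two cells $i<i'$ contribute

$$2(i'-i)e(i,i')+\bigl(2(i'-i)+1\bigr)-\bigl(2(i'-i)-1\bigr)=2(i'-i)e(i,i')+2 .$$

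So $S=X+N^2$ on a union of $N$ consecutive cells.

A general interval consists of $N\le d/2$ cells, possibly one positive observation at its left end, and possibly one negative observation at its right end. Each of these extra observations contributes at most $1$ together with any whole cell, and the pair formed by the two contributes a negative amount. Hence $S\le X+N^2+2N$. Each extra observation contributes at least $-d^2/2$ in total, which gives the lower bound. $\square$

**Proof of Proposition 4.5.** Let $\nabla$ denote the backward difference. If $e(p)=0$ for $p\le0$, then

$$(5.4)\qquad\sum_{p\le P}\nabla^2e(p)=\nabla e(P),\qquad\sum_{p\le P}p\,\nabla^2e(p)=P\,\nabla e(P)-e(P-1).$$

Let $A$ and $B$ be the double partial sums of $u$ and $v$. That is, they vanish at nonpositive arguments, $\nabla^2A=u$ and $\nabla^2B=v$. Then $|A|,|B|\le M^2\le2^K$. Write $\{x\}$ for the fractional part of $x$, and $\mathrm b_t(x)$ for the $t$-th binary digit of $\{x\}$. With $A=A(p)$ and $B=B(q)$,

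$$\begin{aligned}AB&=\lfloor A\rfloor\lfloor B\rfloor+\{A\}B+A\{B\}-\{A\}\{B\}\\&=\lfloor A\rfloor\lfloor B\rfloor+\sum_{t=1}^K\mathrm b_t(A)\lfloor2^{-t}B\rfloor+\sum_{t=1}^K\lfloor2^{-t}A\rfloor\,\mathrm b_t(B)+E(p,q).\end{aligned}$$

Here $E=O(K)$, and $E(p,q)=0$ if $p\le0$ or $q\le0$.

Let $\tilde u_r$ and $\tilde v_r$ be the second differences of the two factors in the $r$-th of these $2K+1$ products. They are integers of modulus at most $3$. The difference $uv-\sum_r\tilde u_r\tilde v_r$ results from applying $\nabla^2$ to $E$ in both variables. By (5.4), its weighted sum is $O(M\max|E|)$. $\square$

**Proof of Theorem 3.1.** We may assume that $\eta<\xi$. Fix a rational number $\xi'\in\,]\xi-\eta,\xi[$, and consider an instance of the orthogonal vectors problem. All statements below refer to large $\nu$. Define

$$K:=\lceil2\log_2\nu\rceil,\quad R:=D+1+5\binom{K+2}{2},\quad G:=24(2K+1)R,\quad W:=3G,\quad H:=DW.$$

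These numbers are bounded by a power of $\log\nu$. Further let

$$\nu_o:=\lceil\nu^{2\xi'/(1+\xi')}\rceil,\qquad M:=8H\nu_o,\qquad d_o:=44MW,\qquad n:=\lceil\nu/\nu_o\rceil^2d_o .$$

Then $M\le\nu$, $n=\nu^{2/(1+\xi')+o(1)}$ and $d_o=n^{\xi'+o(1)}\le n^\xi\le m$.

Split both lists into groups of $\nu_o$ vectors, repeating vectors if necessary. For each choice of one group from either list we construct a *segment* of $22MW$ cells, with colours of its own. We concatenate the segments and apply Proposition 4.4. We will show that this takes $n^{1+o(1)}$ steps and that

$$(5.5)\qquad\begin{cases}T\ge\kappa+d_o^{-3/2}&\text{if there is an orthogonal pair,}\\ T\le\kappa-d_o^{-3/2}&\text{otherwise.}\end{cases}$$

An algorithm as in the theorem would then solve the instance in $\nu^{2(1+\xi-\eta)/(1+\xi')+o(1)}$ steps, contrary to (OV).

Put

$$\tau(d):=(\kappa+c_d)/w_d,\qquad\theta(d):=\tau(d)-d^2/4,\qquad\Gamma:=DMW^3 ,$$

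so that $Z^\pm-\kappa=w_d(\pm S-\tau(d))$. Since $\Gamma/d_o\to\infty$, we have $w_d\Gamma\ge d_o^{-3/2}$ for $d\le2d_o$. The plan is to let $X$ follow the critical curve $\theta(d)$ so closely that only an orthogonal pair can push it across.

*Step 1: layout of a segment.* A *word* consists of $W$ cells. A segment consists of $M$ words of left cells, a *gap* of $20M$ blank words, and $M$ words of right cells. On both sides the words are numbered and read starting from the gap. The centers of the $p$-th left word and the $q$-th right word are $W\ell(p+q)$ cells apart, with $\ell$ as in Proposition 4.5.

Let $X(P,Q)$ be the value of $X$ on the interval formed by the gap, $P$ left words and $Q$ right words. Here $P,Q\in[0,M]$ may be any multiples of $1/W$. This interval has length $d(P+Q)$, where

$$d(z):=2W(20M+z).$$

Each word outside the gap starts with $G$ cells of a negative colour $\ominus$ and ends with $G$ cells of a positive colour $\oplus$. The $G$ cells in between form its *body*.

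To fill the bodies, suppose that a matrix $\gamma(p,q)$ is given as a sum of $R$ products $u(p)v(q)$ with $|u|,|v|\le1$. Proposition 4.5 yields $(2K+1)R$ pairs $\tilde u_r,\tilde v_r$. For each $r$ introduce four colours $(r,\sigma,\sigma')$ with $\sigma,\sigma'\in\{\pm1\}$ and sign $\sigma\sigma'$. The $p$-th left body gets $2|\tilde u_r(p)|$ cells of each of the colours $(r,\operatorname{sign}\tilde u_r(p),\pm1)$. The $q$-th right body gets $2|\tilde v_r(q)|$ cells of each of the colours $(r,\pm1,\operatorname{sign}\tilde v_r(q))$. This uses at most $G/2$ cells of a body, and the others are blank. We arrange every body as a palindrome.

By this symmetry, the mean position of each colour in a body is the center of the word. Hence the $p$-th left body and the $q$-th right body contribute $16W\ell(p+q)\sum_r\tilde u_r(p)\tilde v_r(q)$ to $X$. The colours $\oplus$ and $\ominus$ of these two words contribute

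$$4G^2\bigl(W\ell(p+q)+2G\bigr)-4G^2\bigl(W\ell(p+q)-2G\bigr)=16G^3 .$$

Thus, for integers $P$ and $Q$,

$$(5.6)\qquad X(P,Q)=16W\sum_{p\le P}\sum_{q\le Q}\ell(p+q)\gamma(p,q)+16G^3PQ+O(MW^2).$$

We shall take $\gamma=\gamma_1+\gamma_2$, where $\gamma_1$ encodes the vectors and $\gamma_2$ the critical curve.

*Step 2: the vectors.* Divide $]M/2,M]$ into $\nu_o$ stretches of length $4H$, and assign one vector of either group to each stretch. Let $x_p$ and $y_p$ be the vectors assigned to the stretch containing $p$. On each stretch let $\pi(p)$ take the value $1$ for $H$ indices, then $-1$ for $2H$ indices, and then $1$ for $H$ indices. For $p\le M/2$ let $\pi(p)$, $x_p$ and $y_p$ be zero. Define

$$\gamma_1(p,q):=\pi(p)\pi(q)\,(1-x_p^\top y_q/D).$$

This is a sum of $D+1$ products with factors bounded by one.

The partial sums $\Pi$ of $\pi$ satisfy $|\Pi|\le H$ and attain the value $H$ in every stretch. The double partial sums are bounded by $H^2$. Both vanish on $[0,M/2]$ and at the end of every stretch. Therefore (5.4) gives

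$$(5.7)\qquad\sum_{p\le P}\sum_{q\le Q}\ell(p+q)\gamma_1(p,q)=\ell(P+Q)\,\Pi(P)\Pi(Q)\,(1-x_P^\top y_Q/D)+O(H^3).$$

*Step 3: the critical curve.* Let $\chi(P):=\min\{1,2P/M\}$ and

$$\Theta(z):=\theta(d(z))-16W\ell(z)H^2\Bigl(1-\frac1{2D}\Bigr),\qquad\Phi(P,Q):=\chi(P)\chi(Q)\Theta(P+Q)-16G^3PQ .$$

The function $\Phi$ vanishes if $P=0$ or $Q=0$. With $z=p+q$, its mixed backward difference at $(p,q)$ is

$$\begin{aligned}&\nabla\chi(p)\nabla\chi(q)\,\Theta(z)+\nabla\chi(p)\,\chi(q-1)\nabla\Theta(z)+\chi(p-1)\nabla\chi(q)\nabla\Theta(z)\\&\quad+\chi(p-1)\chi(q-1)\nabla^2\Theta(z)-16G^3 .\end{aligned}$$

Let $\gamma_2^o(p,q)$ be this expression divided by $16W\ell(z)$.

For complex $z$ with $|z|\le10M$ we have $\operatorname{Re}d(z)\ge20MW$ and $|d(z)|\le60MW<n/2$. So $\theta(d(z))$ and $\Theta(z)$ are analytic on this disc, and of order $(MW)^{5/2}(\log n)^{1/2}$. By Cauchy's estimates, each derivative or difference gains a factor $O(1/M)$ on the disc $|z|\le8M$. Moreover $0\le\nabla\chi\le2/M$. Consequently $\gamma_2^o$ is a sum of five terms $u(p)v(q)\phi(p+q)$, where $|u|,|v|\le1$, and $\phi$ is analytic on $|z|\le8M$ with

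$$|\phi|=O\bigl(W^{3/2}(\log n/M)^{1/2}\bigr)=o(1).$$

In particular, the $t$-th Taylor coefficient of $\phi$ has modulus at most $(8M)^{-t}$. As $p+q\le2M$, truncation after degree $K$ causes an error of at most $4^{-K}\le\nu^{-4}$. The truncated series is a combination of the $\binom{K+2}2$ monomials $(p/M)^i(q/M)^{t-i}$, $0\le i\le t\le K$, with coefficients of modulus at most $\binom ti8^{-t}\le1$.

We obtain a matrix $\gamma_2=\gamma_2^o+O(\nu^{-4})$ which is a sum of $5\binom{K+2}2$ products with factors bounded by one. The factors need only $O(\log\nu)$ binary digits. The Taylor coefficients are computed to this accuracy by power series arithmetic, in a number of steps polynomial in $\log\nu$. Hence the whole construction takes $n^{1+o(1)}$ steps.

Combining this with (5.6) and (5.7), we get for integers $P$ and $Q$

$$(5.8)\qquad X(P,Q)=\chi(P)\chi(Q)\Theta(P+Q)+16W\ell(P+Q)\,\Pi(P)\Pi(Q)\,(1-x_P^\top y_Q/D)+O(MW^2).$$

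Note that $\Theta>0$ and $16W\ell H^2/(2D)\ge100\,\Gamma$ on $[0,2M]$.

Suppose that the two groups contain an orthogonal pair. Choose $P$ and $Q$ in the corresponding stretches with $\Pi(P)=\Pi(Q)=H$. Then (5.8) gives $X(P,Q)\ge\theta(d(P+Q))+\Gamma$. By Proposition 4.4, this interval has $S\ge\tau(d)+\Gamma$, which proves the first part of (5.5).

From now on suppose that there is no orthogonal pair. Then $0\le1-x_P^\top y_Q/D\le1-1/D$ whenever $\Pi(P)\Pi(Q)\ne0$. So in every segment and for all integers $P,Q$,

$$(5.9)\qquad X(P,Q)\le\theta(d(P+Q))-3\Gamma .$$

*Step 4: incomplete words.* Add the cells of the $p$-th left word one by one, and record their contributions with the complete $q$-th right word, in units of $4GW\ell(p+q)$. Each of the first $G$ cells contributes $-1+o(1)$, and each of the last $G$ cells contributes $1+o(1)$. The moduli of the contributions of the body add up to at most $(1/4+o(1))G$. Hence the average contribution has modulus at most $1/12+o(1)$.

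Subtract this average from every contribution. The partial sums then decrease during the first third of the word, to a value of at most $-(11/12-o(1))G$. They gain at most $(1/3+o(1))G$ in the body, and they increase to zero during the last third. So they are never positive.

Summing over $q$ shows that, for integer $Q$, the function $X(\cdot,Q)$ lies below its linear interpolation between the integers. The same is true with the sides interchanged. Any part of one left word and any part of one right word contribute only $O(MW^3)$ with each other. Therefore $X(P,Q)$ exceeds the bilinear interpolation of its values at the four surrounding integer points by at most $O(MW^3)$.

By the Cauchy estimate in Step 3, bilinear interpolation changes $\theta(d(P+Q))$ by $o(M)$. Thus (5.9) yields, for all multiples $P,Q$ of $1/W$,

$$(5.10)\qquad-O(M^2W^3)\le X(P,Q)\le\theta(d(P+Q))-2\Gamma .$$

The lower bound follows from (5.8), since any part of one word contributes $O(M^2W^3)$ altogether.

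On $[40MW,2d_o]$ we have $\tau'(d)\ge\tau(d)/d\ge d$, so $\tau$ and $\theta$ are increasing there. Moreover $M^2W^3=o(d_o^{5/2})$. In particular, (5.10) implies that $|X(P,Q)|\le\tau(d_o)$.

*Step 5: arbitrary intervals.* Consider any interval of length $d\ge2$. A segment contributes to its value of $X$ only if the interval contains the gap of that segment. We distinguish three cases.

(i) The interval contains no gap. Then $|S|\le d^2$ by Proposition 4.4, so $Z^\pm\le6(d-1)^{-1/2}-c_d$. This is negative for $d\le n^{1/2}$ and at most $o(1)$ otherwise. Hence $Z^\pm\le\kappa/2$.

(ii) The interval contains a gap, and $d<1.8\,d_o$. Two gaps would require $d\ge84MW>1.8\,d_o$, so only one segment contributes. By (5.10), Proposition 4.4 and the monotonicity of $\theta$,

$$-o(\tau(d))\le S\le\theta(d)-2\Gamma+d^2/4+d\le\tau(d)-\Gamma .$$

Hence $Z^\pm\le\kappa-d_o^{-3/2}$.

(iii) The ratio $r:=d/d_o$ is at least $1.8$. The interval contains at most $d/(40MW)=1.1\,r$ gaps, so

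$$|S|\le1.1\,r\,\tau(d_o)+d^2 .$$

If $d>n/e$, this is $o(n^{5/2})$, and $Z^\pm\le\kappa/2$. If $d\le n/e$, then

$$\frac{\kappa+c_{d_o}}{\kappa+c_d}\le\frac{c_{d_o}}{c_d}\le(1+\log r)^{1/2}\le r^{1/2}.$$

Consequently $\tau(d)\ge(1-o(1))\,r^2\tau(d_o)$. It follows that $|S|\le2\tau(d)/3$, and so $Z^\pm\le2\kappa/3$.

In all three cases $Z^\pm\le\kappa-d_o^{-3/2}$. This proves the second part of (5.5). $\square$
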